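# On the Hardness of Counting Relaxations: A Proof without Isolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic inference is often relaxed to deciding, with a small probability of error, whether a model count reaches a threshold. Chakraborty, Meel and Vardi showed that this problem, called PMT, remains hard: $\mathsf{PH}\subseteq\mathsf{BPP}^{\mathsf{PMT}}$, and PMT lies outside PH unless PH collapses. Their proof rests on Toda's theorem.

We give a direct proof that uses neither Toda's theorem nor the Valiant–Vazirani lemma. We represent "false" by the zero vector and "true" by any nonzero vector of bits, and compute the OR of $u$ and $v$ as $u+Mv$ for a random binary matrix $M$. The analysis needs only a union bound and the fact that $Mv$ is uniform when $v\neq0$. The same construction gives the collapse without the Sipser–Gács–Lautemann theorem.

## 1 Introduction

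Many decisions under uncertainty come down to comparing a probability with a threshold. When the probability is expressed by the model count of a propositional formula, it is natural to hope that an occasionally wrong comparison costs much less than an exact count.

Chakraborty, Meel and Vardi (2019) showed that this hope fails in the worst case. Their main result (their Theorem 2) says that *probabilistic model thresholding* (PMT) is hard for the entire polynomial hierarchy. They recover exact counts through an intermediate problem and then apply Toda's theorem, which carries most of the difficulty. A simpler proof must therefore simplify the passage from alternating quantifiers to counting.

The obstacle in that passage is cancellation. Sums modulo 2 can be read off model counts, but a sum is a poor substitute for an OR, because $1+1=0$. The standard proofs randomly discard witnesses in the hope that an odd number remain, and repeat this experiment many times. We instead use $k$-bit vectors as truth values and treat one variable at a time. If $v\ne0$, then $u+Mv$ vanishes with probability exactly $2^{-k}$. A sentence with $n$ variables has fewer than $2^n$ binary ORs in its evaluation tree. With $k=n+3$, it is thus likely that no cancellation occurs anywhere.

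This gives the full theorem from two short lemmas. The only outside result in the proof is the description of PH by quantified Boolean formulas.

Section 2 fixes notation, and Section 3 reviews earlier proofs and the ideas we borrow. Section 4 contains the proof and its consequence for additive relaxations. Section 5 compares it with the earlier proofs, and Section 6 concludes.

## 2 Preliminaries

We write $\mathsf{Sol}(\psi)$ for the set of satisfying assignments to the variables occurring in a propositional formula $\psi$. Computing $|\mathsf{Sol}(\psi)|$ is the model counting problem MC. Vectors and matrices are over $\mathbb F_2$, the integers modulo 2, and $v_j$ is the $j$th coordinate of $v$.

### 2.1 Threshold and additive relaxations

The following problems are those of Chakraborty, Meel and Vardi (2019).

1. **PMT.** The input is a formula $\psi$, a threshold $c$, a relation $\bowtie\in\{<,\le,>,\ge\}$ and an error bound $\delta>0$. The output is a random bit that equals the truth value of $|\mathsf{Sol}(\psi)|\bowtie c$ with probability at least $1-\delta$.
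2. **AAMC.** The input is $\psi$ and a tolerance $\varepsilon$. The output is a number within $\varepsilon$ of $|\mathsf{Sol}(\psi)|$.
3. **PAAMC.** This is AAMC with an additional input $\delta$, and the output may miss the tolerance with probability at most $\delta$.

Each call to a randomized oracle uses fresh randomness. For integer thresholds, the four relations simulate one another by shifting $c$ by one or negating the answer, so we use only $\ge$. As in the original proof, "PMT is in $\Sigma_r^{\mathsf P}$" treats PMT as a decision problem, namely
$$T=\{(\psi,c): |\mathsf{Sol}(\psi)|\ge c\}.$$

### 2.2 Complexity classes

Let $\Sigma_0^{\mathsf P}=\mathsf P$, $\Sigma_{r+1}^{\mathsf P}=\mathsf{NP}^{\Sigma_r^{\mathsf P}}$, $\Pi_{r+1}^{\mathsf P}=\mathsf{coNP}^{\Sigma_r^{\mathsf P}}$ and $\mathsf{PH}=\bigcup_r\Sigma_r^{\mathsf P}$. Each language in PH has a polynomial-time many-one reduction to the truth of prenex quantified Boolean sentences with a bounded number of quantifier blocks (Stockmeyer 1976; Wrathall 1976).

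Rewrite each universal block as $\neg\exists\cdots\exists\neg$. The resulting sentence $\Phi$ consists of a prefix followed by a propositional formula $\varphi(y_1,\dots,y_n)$. The prefix contains the one-bit quantifiers $\exists y_1,\dots,\exists y_n$, in this order, interspersed with at most $d$ negations. The constant $d$ depends only on the language.

A *suffix* of $\Phi$ is a formula $\Psi$ obtained by deleting an initial part of the prefix, possibly none or all of it. If $i$ quantifiers are deleted, we view $\Psi$ as a predicate of $x\in\{0,1\}^i$.

## 3 Related work

Toda (1991) proved $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$ in two steps. The first is a randomized reduction from PH to the parity of a model count, based on the isolation lemma of Valiant and Vazirani (1986). The second removes the randomness. The first step and binary search already give $\mathsf{PH}\subseteq\mathsf{BPP}^{\mathsf{PMT}}$, so the simplest proofs of that step are the proper benchmark.

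The shortest one known to us is due to Fortnow (2009). It combines relativized forms of three results: the isolation lemma, the identity $\oplus\mathsf P^{\oplus\mathsf P}=\oplus\mathsf P$ (Papadimitriou and Zachos 1983), and the theorem that $\mathsf{NP}\subseteq\mathsf{BPP}$ implies $\mathsf{PH}\subseteq\mathsf{BPP}$ (Zachos 1988). Arora and Barak (2009) give a direct induction on quantifier blocks, using isolation and repetition. A recent proof by Fortnow (2026) passes through a random oracle and needs both isolation and new correlation bounds for polynomials.

It has long been known that leaving an odd number of witnesses suffices. Small-bias spaces and error-correcting codes achieve this with constant probability (Naor and Naor 1993; Naik, Regan, and Sivakumar 1995; Gupta 1998). Moore and Russell (2008) achieve it with the Legendre symbol and Weil's bound. Fried and Yaron (2026) call such constraints *sieves*. They show that a sieve drawn independently of the formula cannot guarantee a success probability noticeably above $1/2$.

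Our proof is closest in spirit to these sieve constructions, and its components have precedents. Compressing a binary tree with one universal hash function per level is the tree hashing of Wegman and Carter (1981). We use it with the linear functions $(u,v)\mapsto u+Mv$. Testing several parities for zero by a product appears in the work of Razborov (1987) and Smolensky (1987). Expanding that product into a single sum is the usual closure argument for $\oplus\mathsf P$, also used by Toda. Guessing an object and checking it locally to collapse PH follows Karp and Lipton (1980). Our contribution is to use linear tree hashing as the rule for eliminating quantifiers, which we have not seen in earlier proofs.

## 4 Hardness of Counting Relaxations

We first treat PMT, and then deduce the hardness of the additive relaxations.

### 4.1 Hardness of PMT

Fix $d$, and let $\Phi$ be as in Section 2.2. Put $k=n+3$ and $e=(1,0,\dots,0)\in\mathbb F_2^k$. Given $k\times k$ matrices $M=(M_1,\dots,M_n)$, define a vector $v_\Psi(x)\in\mathbb F_2^k$ for each suffix $\Psi$ by

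$$v_\varphi(x)=\varphi(x)\,e,\tag{1}$$

$$v_{\exists y_i\Psi}(x)=v_\Psi(x,0)+M_i\,v_\Psi(x,1),\tag{2}$$

$$v_{\neg\Psi}(x)=e\prod_{j=1}^k\bigl(1+v_\Psi(x)_j\bigr).\tag{3}$$

Call a pair $(i,x)$, with $x\in\{0,1\}^{i-1}$, a *cancellation* if in (2) the vector $v_\Psi(x,1)$ is nonzero but the sum is zero.

**Lemma 1.** *If there is no cancellation, then $\Phi$ is true if and only if $v_\Phi\ne0$. For independent uniform matrices, the probability that there is a cancellation is less than $1/8$.*

*Proof.* Suppose there is no cancellation. The sum (2) equals $v_\Psi(x,0)$ if $v_\Psi(x,1)=0$, and is nonzero otherwise. So it is nonzero exactly when at least one of these two vectors is. The vector (3) is nonzero exactly when $v_\Psi(x)=0$. By induction from (1), every suffix $\Psi$ is true at $x$ exactly when $v_\Psi(x)\neq0$.

For the probability bound, fix $(i,x)$ and condition on $M_{i+1},\dots,M_n$. This determines $v_\Psi(x,0)$ and $v_\Psi(x,1)$ in (2). If the latter is nonzero, then $M_iv_\Psi(x,1)$ is a nonempty sum of distinct columns of $M_i$, and hence is uniform. It equals $v_\Psi(x,0)$ with probability $2^{-k}$. There are $\sum_{i=1}^n2^{i-1}<2^n$ pairs, and $2^{n-k}=1/8$. □

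**Lemma 2.** *Given $\Phi$, $M$, a suffix $\Psi$, an assignment $x$ and an index $j$, one can construct in polynomial time a formula $\psi$ with $|\mathsf{Sol}(\psi)|\equiv v_\Psi(x)_j\pmod 2$. Hence $v_\Psi(x)$ is computable in polynomial time with an oracle for $T$.*

*Proof.* We build Boolean circuits $C_\Psi$, with $k$ outputs and an auxiliary input string $w$ whose length depends on $\Psi$, such that
$$v_\Psi(x)=\sum_w C_\Psi(x;w).\tag{4}$$
Let $C_\varphi(x)=\varphi(x)e$, with $w$ empty, and let
$$C_{\exists y_i\Psi}(x;b,w)=M_i^{\,b}\,C_\Psi(x,b;w),$$
$$C_{\neg\Psi}(x;w_1,\dots,w_k)=e\prod_{j=1}^k\bigl([w_j=0]+C_\Psi(x;w_j)_j\bigr).$$
Here $b$ is a bit, $M_i^0$ is the identity, and $w_1,\dots,w_k$ are disjoint copies of $w$. The bit $[w_j=0]$ is 1 exactly when the string $w_j$ contains no 1.

We check (4) by induction. Summing the circuit for $\exists y_i\Psi$ over $b$ and $w$ gives (2). Summing the circuit for $\neg\Psi$ over $w_1,\dots,w_k$ gives (3), by distributivity and $\sum_{w_j}[w_j=0]=1$.

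Count inputs as gates. Each quantifier adds $O(k^2)$ gates, and each of the at most $d$ negations multiplies the size by $O(k)$. The circuits therefore have size $O(k^d(|\varphi|+k^3))$ and can be built in polynomial time.

Now fix $x$ and apply the usual encoding (Tseitin 1968). The variables of $\psi$ are the bits of $w$ and one variable for every other gate. The formula says that each gate variable has the value prescribed by that gate's inputs, and that output $j$ is 1. An unused variable $z$ is included through the clause $z\vee\neg z$. Models of $\psi$ correspond bijectively to strings $w$ with $C_\Psi(x;w)_j=1$, so (4) gives the congruence.

Finally, if $\psi$ has $m$ variables, binary search finds $|\mathsf{Sol}(\psi)|$ with at most $m+1$ queries to $T$. Doing this for each $j$ yields $v_\Psi(x)$. □

**Theorem 3** (Chakraborty, Meel, and Vardi 2019, Theorem 2)**.** *$\mathsf{PH}\subseteq\mathsf{BPP}^{\mathsf{PMT}}$. Moreover, if PMT is in $\Sigma_r^{\mathsf P}$, then $\mathsf{PH}=\Sigma_{r+2}^{\mathsf P}$. Thus PMT is outside PH unless PH collapses.*

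*Proof.* Take a language in PH and map its input to a sentence $\Phi$ as in Section 2.2. Choose $M$ uniformly, compute $v_\Phi$ by Lemma 2, and accept if it is nonzero. Let $q$ be a polynomial bound on the number of queries to $T$, and answer each by calling PMT with $\delta=1/(8q)$. With probability at least $1-1/8-1/8=3/4$, there is no wrong answer and no cancellation. The decision is then correct by Lemma 1.

For the collapse, Lemma 1 shows that some $M$ has no cancellation, and that every such $M$ gives the right answer. Therefore
$$\Phi\text{ is true}\iff\exists M\ \bigl[\,v_\Phi\ne0\text{ and no pair }(i,x)\text{ is a cancellation}\,\bigr].$$
By Lemma 2, both $v_\Phi\neq0$ and the condition on any single pair $(i,x)$ can be tested in $\mathsf P^T$. If $T\in\Sigma_r^{\mathsf P}$, the bracketed predicate is thus in $\mathsf{coNP}^T\subseteq\Pi_{r+1}^{\mathsf P}$. Since $M$ has $nk^2$ bits, the language is in $\Sigma_{r+2}^{\mathsf P}$. □

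**Remark.** The theorem also holds under other conventions for PMT. If the oracle offers only a fixed error below $1/2$, answer each query by a majority of $O(\log q)$ calls. One might also read "PMT is in PH" as saying only that a *randomized* polynomial-time algorithm with a PH oracle solves it. In that case $T\in\mathsf{PH}$, because $\mathsf{BPP}^A\subseteq\mathsf{NP}^{\mathsf{NP}^A}$ for every oracle $A$ (Sipser 1983; Lautemann 1983), and PH again collapses.

### 4.2 Hardness of AAMC and PAAMC

The other two hardness results of Chakraborty, Meel and Vardi (their Theorems 3 and 4) follow by a folklore padding argument. The tolerance below covers the tolerances in both statements.

**Corollary 4.** *Allow any tolerance $\varepsilon\le2^{N/2}$ on formulas with $N$ variables. Then AAMC is polynomial-time equivalent to MC, and $\mathsf{PH}\subseteq\mathsf{BPP}^{\mathsf{PAAMC}}$. Unless PH collapses, no randomized polynomial-time algorithm with a PH oracle solves PAAMC.*

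*Proof.* An exact count is a valid answer to AAMC. Conversely, given $\psi$ with $m$ variables, conjoin $z\vee\neg z$ for each of $m+4$ fresh variables $z$. This multiplies the count by $2^{m+4}$, while $N=2m+4$ gives $\varepsilon\le2^{m+2}$. Dividing a valid estimate by $2^{m+4}$ and rounding recovers $|\mathsf{Sol}(\psi)|$. With PAAMC, this succeeds with probability at least $1-\delta$, so one call answers a PMT query. Theorem 3 and the remark give the remaining claims. □

Since MC is #P-complete (Valiant 1979), so is AAMC with this tolerance, under Turing reductions.

## 5 Balancing Simplicity and Strength

A fair comparison must include the proofs of the results that each argument cites. The table lists what each route needs to turn quantifiers into a parity. All four also use the closure of parities under products, which is contained in our Lemma 2, and finish with binary search.

| Route | Detecting a witness | Handling alternation and error |
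|---|---|---|
| Toda; Arora and Barak | Isolation lemma | Independent repetitions and a union bound for each block |
| Fortnow (2009) | Isolation lemma, relativized | $\oplus\mathsf P^{\oplus\mathsf P}=\oplus\mathsf P$ and Zachos's theorem, relativized, with amplification |
| Constant-probability sieves | An explicit code, a small-bias space, or Weil's bound | Independent repetitions and a union bound for each block |
| Section 4.1 | $Mv$ is uniform for $v\ne0$ | One union bound over the tree |

The main saving is in Lemma 1. An isolation argument must handle a witness set of unknown size. It guesses the approximate size, sets up a pairwise independent hash family, bounds the probability of a unique survivor, and then amplifies. Constant-probability sieves improve the success probability but need their own construction and analysis, and must still be repeated. Rule (2) only ever combines two values. Its error is exponentially small from the outset, and the length of the vectors does the work of the repetitions.

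There is a second saving in the collapse. A bad choice of $M$ is witnessed by a single cancellation, so a good choice can be guessed and verified. This replaces the Sipser–Gács–Lautemann theorem in the original proof and reaches the same level $\Sigma^{\mathsf P}_{r+2}$. The second half of Toda's theorem and the intermediate counting problem are not needed either.

The construction is not optimized for randomness: it uses $O(n^3)$ random bits, more than the code-based sieves. It also does not prove the deterministic inclusion $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$, which Theorem 3 does not require.

## 6 Concluding Remarks

The hardness of probabilistic model thresholding follows from three evaluation rules, a union bound and the distributive law. The same lemmas also prove the first half of Toda's theorem in its many-one form. After prefixing $\Phi$ with $\neg\neg$, the vector $v_\Phi$ is either $0$ or $e$. Lemma 2, applied to its first coordinate, then yields a single formula whose model count modulo 2 equals the truth value of $\Phi$ with probability greater than $7/8$. Whether these formulas are useful for solving quantified formulas with practical model counters, as pursued by Fried and Yaron (2026), remains to be tested.
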